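# Probabilistic guarantees for the Reformulation-Perspectification-Technique: The role of the barrier parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution that is robust against a ball of radius $\rho$ can violate a convex constraint with probability close to one, unless $\rho$ grows like the square root of the dimension. The Reformulation-Perspectification-Technique (RPT) accepts only some of the robust solutions. We ask whether these solutions are safer, and show that the answer depends on the parameter $\nu$ of a self-concordant barrier for the constraint. One can take $\nu=2$ for a convex quadratic function, and $\nu\le m+2$ for any convex function of $m$ variables.

We consider uncertainty sets that contain a ball of radius $\rho$. We cover every version of RPT whose constraints follow from products of two valid linear inequalities, one in the uncertain parameter and one in the conjugate variable. Without lifting, the violation probability under sub-Gaussian noise is at most $\nu e^{-\rho^2/2}$. This follows from a Bonferroni inequality whose best constant we identify for every cone.

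Lifting the uncertainty set weakens the guarantee. Under Gaussian noise, the radius needed for violation probability $\varepsilon$ is at most $2.4\sqrt\nu+\sqrt{2\ln(1/\varepsilon)}$ for the lifting into positive and negative parts. It is at most $8.4\sqrt{\nu\ln(N+1)}+\sqrt{2\ln(1/\varepsilon)}$ for an arbitrary lifting, when the certificate has $N$ terms. Over cones with a $\nu$-barrier, all three radii have the best possible order (the last one for $N\ge\nu^2$).

**Keywords** Robust optimization · Chance constraints · Perspective functions · Self-concordant barriers

**Mathematics Subject Classification** 90C17 · 90C25 · 90C15

## 1 Introduction

We study the robust constraint

$$h(A(x)z+b(x))\le 0,\qquad \forall z\in\mathcal Z, \tag{1}$$

where $h$ is a proper, closed and convex function on $\mathbb R^m$, and $\mathcal Z\subseteq\mathbb R^L$ is a closed convex set with nonempty interior. Bertsimas, den Hertog, Pauphilet and Zhen [6] use the Reformulation-Perspectification-Technique (RPT) [19] to build a hierarchy of safe approximations of (1), based on convex sets $\Theta_0\supseteq\Theta_1\supseteq\Theta_2\supseteq\Theta_3$.

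For linear constraints, robust solutions come with a dimension-free probabilistic guarantee. If $\mathcal Z$ contains the Euclidean ball of radius $\rho$ and the true parameter $\tilde z$ is sub-Gaussian, the violation probability is at most $e^{-\rho^2/2}$ [5]. Convex constraints have no such guarantee. The constraint $\|z\|_2\le\rho$ holds on the ball, yet a standard Gaussian vector violates it with probability close to one when $\rho^2\ll L$.

In [6], guarantees are obtained only for a special case of $\Theta_1$, the perspectification approach, and they are presented as its advantage over the stronger levels. We ask whether the stronger levels really lose this protection. In other words, *does the conservatism of RPT buy reliability, and how much?*

The answer is expressed through a quantity from interior-point theory. We write the constraint in conic form and let $\nu$ be the parameter of any logarithmically homogeneous self-concordant barrier for the cone. Table 1 summarizes the results.

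**Table 1** Radius $\rho$ that guarantees violation probability $\varepsilon$ for standard Gaussian $\tilde z$

| Approximation of (1) | Sufficient radius | Necessary in the worst case |
|---|---|---|
| Exact robust counterpart | $\sqrt L+\sqrt{2\ln(1/\varepsilon)}$ | order $\sqrt L$, even for $\nu=2$ |
| RPT in the original parameter | $\sqrt{2\ln(\nu/\varepsilon)}$ | the same, as $\nu/\varepsilon\to\infty$ with $\varepsilon\le1/2$ |
| RPT after lifting into positive and negative parts | $2.4\sqrt\nu+\sqrt{2\ln(1/\varepsilon)}$ | order $\sqrt\nu$ |
| RPT after any lifting, with $N$ certificate terms | $8.4\sqrt{\nu\ln(N+1)}+\sqrt{2\ln(1/\varepsilon)}$ | order $\sqrt{\nu\ln N}$, if $N\ge\nu^2$ |

For a lifting into $\mathbb R^{L'}$, one can always take $N\le(m+2)(L'+1)$. The second row also holds for all sub-Gaussian vectors, and so do the last two up to an absolute constant. Thus, in the original parameter, RPT makes a convex constraint as safe as $\nu$ linear constraints, however many linear inequalities are added to the description of $\mathcal Z$. Lifting, which gives the tightest approximations in the experiments of [6], can raise the dependence of the squared radius on $\nu$ from logarithmic to linear.

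The results cover $\Theta_0$, $\Theta_1$, $\Theta_2$, and the spectral-norm products of [6, Example 2]. Two further variants in [6] are not covered, as explained in Sect. 5.

Section 2 derives a certificate from RPT feasibility. Section 3 treats the original parameter and Sect. 4 treats lifted sets. Section 5 relates the results to earlier work, and Sect. 6 concludes.

### 1.1 Examples

Table 2 lists admissible values of $\nu$ for common constraints. The cones are derived in Sect. 2.

**Table 2** Barrier parameters

| Constraint function | Cone | $\nu$ |
|---|---|---|
| $y^\top y+\bar y$ or $\lVert y\rVert_2+\bar y$ | second-order cone | $2$ |
| $\max_{i\in[m]}y_i$ | $\mathbb R^m_+$ | $m$ |
| $\log\sum_{i\in[m]}e^{y_i}$ | a cone of dimension $m+1$ | $m+1$ |
| linear matrix inequality of order $n$ | semidefinite cone | $n$ |
| arbitrary $h$ on $\mathbb R^m$ | a cone of dimension at most $m+2$ | $m+2$ |

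### 1.2 Notations

We write $\mathbb B$ for the Euclidean unit ball, $\delta^*(\cdot|\mathcal Z)$ for the support function of $\mathcal Z$, and $h^*$ for the conjugate of $h$. The standard Gaussian tail function is $\bar\Phi$. A random vector $\tilde z$ is *sub-Gaussian* if $\mathbb E\,e^{\theta^\top\tilde z}\le e^{\|\theta\|_2^2/2}$ for all $\theta$. Its coordinates need not be independent. For an integrable $X$ and $\alpha\in(0,1)$,

$$\operatorname{CVaR}_\alpha(X)=\min_t\Big\{t+\tfrac1\alpha\mathbb E(X-t)_+\Big\}=\max\{\mathbb E[\xi X]:0\le\xi\le1/\alpha,\ \mathbb E\xi=1\}.$$

A cone $\mathcal K\subseteq\mathbb R^d$ is *proper* if it is closed, convex and pointed, with nonempty interior. Its dual is $\mathcal K^*$. A *$\nu$-barrier* is a self-concordant barrier $B$ for $\mathcal K$ with $B(tu)=B(u)-\nu\ln t$. For $u\in\operatorname{int}\mathcal K$, we use the following facts from [16, Chapter 2].

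- **(B1)** If $v^\top\nabla^2B(u)v\le1$, then $u+v\in\mathcal K$.
- **(B2)** If $y\in\mathcal K$, then $(y^\top\nabla^2B(u)y)^{1/2}\le-\nabla B(u)^\top y$. In particular, $B$ is nonincreasing along $\mathcal K$. Moreover, $-\nabla B(u)^\top u=\nu$.
- **(B3)** The function $B_*(w)=\sup_u\{-w^\top u-B(u)\}$ is a $\nu$-barrier for $\mathcal K^*$.

Every proper cone in $\mathbb R^d$ has a $d$-barrier [11].

## 2 The certificates behind RPT

Fix $x$ and drop it from the notation. Constraint (1) states that

$$f(z,w,w_0)=w_0-w^\top(Az+b)$$

is nonnegative on $\mathcal Z\times\operatorname{epi}h^*$. RPT replaces $wz^\top$ and $w_0z$ by new variables $V$ and $v_0$. A point $(w,w_0,z,V,v_0)$ then defines a linear functional $Y$, with $Y[1]=1$, on the functions that are affine in $z$ and in $(w,w_0)$ separately. The safe approximation at level $i$ requires $Y[f]\ge0$ for all $Y\in\Theta_i$.

Let $\mathcal S$ be the cone of affine functions that are nonnegative on $\mathcal Z$. Let $\mathcal K$ be the cone of affine functions that are nonnegative on $\operatorname{epi}h^*$, where functions that agree on this set are identified. Define

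$$\Theta_\infty=\{Y:\ Y[1]=1,\ \ Y[s\,y]\ge0\ \text{ for all }s\in\mathcal S,\ y\in\mathcal K\}.$$

We call $x$ **RPT-feasible** if $Y[f]\ge0$ for all $Y\in\Theta_\infty$.

This is a weaker requirement than feasibility for $\Theta_0$, $\Theta_1$ or $\Theta_2$, for any description of the two sets. To see this, take a valid linear inequality $s$ of $\mathcal Z$. The products in $\Theta_\infty$ force $(Y[s],Y[sw],Y[sw_0])$ into the closed cone generated by $\{1\}\times\operatorname{epi}h^*$. This gives the perspective constraints for $s$. The same argument applies with the two sets exchanged, so $\Theta_\infty\subseteq\Theta_2$.

The spectral-norm product of $\|p\|_2\le t_1$ and $\|q\|_2\le t_2$ also holds on $\Theta_\infty$, because for unit vectors $a,c$,

$$2t_1t_2-2(a^\top p)(c^\top q)=(t_1-a^\top p)(t_2+c^\top q)+(t_1+a^\top p)(t_2-c^\top q).$$

Put $F(z)=f(z,\cdot,\cdot)$. Then $h(Az+b)\le0$ if and only if $F(z)\in\mathcal K$. Let $d$ be the dimension of $\mathcal K$.

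**Proposition 1 (Product Certificates)** *If $x$ is RPT-feasible, then*

$$F(z)=\sum_{k=1}^N s_k(z)\,y_k\quad\text{for all }z,\qquad s_k\in\mathcal S,\quad y_k\in\mathcal K, \tag{2}$$

*with $N\le d(L+1)$.*

*Proof* The cones $\mathcal S$ and $\mathcal K$ are closed and pointed, so they have compact bases. The products of base elements form a compact subset of a hyperplane that misses the origin. Hence the convex cone $\mathcal T$ generated by the products $s\,y$ is closed.

Suppose that $f\notin\mathcal T$. Then some linear functional $Y$ is nonnegative on $\mathcal T$ and has $Y[f]<0$. Since $1\in\mathcal T$, we have $Y[1]\ge0$. Add a small positive multiple of the evaluation at a point of $\mathcal Z\times\operatorname{epi}h^*$, and rescale. This gives $Y\in\Theta_\infty$ with $Y[f]<0$, a contradiction. The bound on $N$ is Carathéodory's theorem for cones. □

By (2), $F$ takes values in the span of $\mathcal K$. We work in that span, so that $\mathcal K$ is a proper cone in $\mathbb R^d$.

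The function $\tau+tw_0-y^\top w$ is nonnegative on $\operatorname{epi}h^*$ exactly when $t\ge0$ and $t\,h(y/t)\le\tau$, with the recession function at $t=0$. Thus $\mathcal K$ is the epigraph of the perspective of $h$, modulo its lineality space, and $d\le m+2$.

A linear map that sends $\mathcal K$ into another proper cone also transfers (2). If the resulting conic constraint is equivalent to the original one, we may use that cone instead. This gives Table 2:

- For $h(y,\bar y)=\|y\|_2+\bar y$, use the map to $(\tau-\bar y,y)$.
- For $h(y,\bar y)=y^\top y+\bar y$, the cone is the rotated second-order cone $y^\top y\le t(\tau-\bar y)$.
- For the maximum, use the map to $(\tau-y_i)_{i\in[m]}$.
- For log-sum-exp, the lineality space removes one dimension.
- For a conic constraint, let $h$ be the indicator function of the cone and keep only $y$.

From now on, we bound $\mathbb P(F(\tilde z)\notin\mathcal K)$. We repeatedly use the following observation. If $y^\circ\in\operatorname{int}\mathcal K$, then

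$$\mathbb P(F(\tilde z)+\eta y^\circ\notin\mathcal K)\ \uparrow\ \mathbb P(F(\tilde z)\notin\mathcal K)\qquad\text{as }\eta\downarrow0. \tag{3}$$

## 3 Guarantees in the original uncertain parameter

### 3.1 A Bonferroni inequality for cones

We first make no assumption on the shape of the distribution. We only require that $\mathcal Z$ protects every *linear* constraint at level $\alpha$, in the CVaR sense.

**Assumption 1** The vector $\tilde z$ is integrable, $\alpha\in(0,1)$, and $\delta^*(\theta|\mathcal Z)\ge\operatorname{CVaR}_\alpha(\theta^\top\tilde z)$ for all $\theta$.

For $u\in\operatorname{int}\mathcal K$ and $y\in\mathcal K$, let $\|y\|_u=\min\{\lambda\ge0:\lambda u-y\in\mathcal K\}$. This function is sublinear in $y$. Define

$$\kappa(\mathcal K)=\sup\Big\{\sum_k\|y_k\|_u:\ y_k\in\mathcal K,\ \ u=\sum_ky_k\in\operatorname{int}\mathcal K\Big\},$$

where the supremum is over finite families.

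**Theorem 1 (Bonferroni Inequality for RPT)** *Let $\mathcal K$ be a proper cone with a $\nu$-barrier.*

a) *Under Assumption 1, every RPT-feasible solution satisfies*
$$\mathbb P(F(\tilde z)\notin\mathcal K)\le\kappa(\mathcal K)\,\alpha\le\nu\alpha.$$

b) *The constant $\kappa(\mathcal K)$ is the best possible for this cone. Let $\alpha\in(0,1)$ with $\alpha\le1/\kappa(\mathcal K)$, and let $\kappa'<\kappa(\mathcal K)$. There are a box $\mathcal Z$, a distribution satisfying Assumption 1, and a constraint $F(z)\in\mathcal K$ accepted by $\Theta_1$, whose violation probability exceeds $\kappa'\alpha$.*

*Proof* a) By (B1) and (B2), every $y\in\mathcal K$ satisfies

$$\|y\|_u\le(y^\top\nabla^2B(u)y)^{1/2}\le-\nabla B(u)^\top y.$$

Summing over a decomposition of $u$ gives $\kappa(\mathcal K)\le-\nabla B(u)^\top u=\nu$.

Take a certificate (2) and write $s_k(z)=c_k-\theta_k^\top z$. Then $c_k\ge\operatorname{CVaR}_\alpha(\theta_k^\top\tilde z)$. Let $t_k^*$ attain the minimum that defines this CVaR, and put $t_k=c_k-t_k^*$. We obtain

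$$\mathbb E\,(t_k-s_k(\tilde z))_+\le\alpha t_k, \tag{4}$$

and in particular $t_k\ge0$. Set $u=\eta y^\circ+\sum_kt_ky_k\in\operatorname{int}\mathcal K$. Then

$$F(z)+\eta y^\circ=u-\sum_k(t_k-s_k(z))_+\,y_k+\sum_k(s_k(z)-t_k)_+\,y_k.$$

The right-hand side lies in $\mathcal K$ whenever $\sum_k(t_k-s_k(z))_+\|y_k\|_u\le1$. By Markov's inequality and (4),

$$\mathbb P(F(\tilde z)+\eta y^\circ\notin\mathcal K)\le\alpha\sum_k\|t_ky_k\|_u\le\alpha\,\kappa(\mathcal K). \tag{5}$$

Now apply (3).

b) Choose nonzero $y_1,\dots,y_L\in\mathcal K$ whose sum $u$ is interior, and such that the numbers $\omega_k=\|y_k\|_u\in(0,1]$ add up to more than $\kappa'$. Let

$$\mathcal Z=[0,1]^L,\qquad F(z)=\sum_k(1-z_k)y_k.$$

Each term multiplies a facet inequality of $\mathcal Z$ by an element of $\mathcal K$, so $\Theta_1$ accepts this constraint.

Fix $\eta>0$. With probability $\alpha\omega_k/(1+\eta)$, let $\tilde z$ be $(1+\eta)/\omega_k$ times the $k$th unit vector. With the remaining probability, let $\tilde z=0$. Then $\tilde z\ge0$ and $\operatorname{CVaR}_\alpha(\tilde z_k)\le\mathbb E\tilde z_k/\alpha=1$. Since CVaR is monotone and sublinear, Assumption 1 holds.

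At the $k$th nonzero outcome, $F(\tilde z)=u-(1+\eta)y_k/\omega_k\notin\mathcal K$. The violation probability is therefore $\alpha\sum_k\omega_k/(1+\eta)$, which exceeds $\kappa'\alpha$ for small $\eta$. □

Each summand in (5) is at most one, so (5) is never worse than the union bound $N\alpha$ over the terms of the certificate. The gain is that $\kappa(\mathcal K)$ depends on neither $N$ nor $L$.

### 3.2 Case when the uncertain parameter is sub-Gaussian

**Corollary 1** *Let $\tilde z$ be sub-Gaussian and lie almost surely in a closed convex set $\mathcal U$. Suppose that $\mathcal Z\supseteq\rho\mathbb B\cap\mathcal U$, with $\rho>0$. Then every RPT-feasible solution satisfies*

$$\mathbb P(F(\tilde z)\notin\mathcal K)\le\nu e^{-\rho^2/2}.$$

*If $\tilde z$ is standard Gaussian, the probability is also at most $e\,\nu\,\bar\Phi(\rho)$.*

*Proof* Put $\alpha=e^{-\rho^2/2}$. Let $p=\mathbb E[\xi\tilde z]$, where $0\le\xi\le1/\alpha$ and $\mathbb E\xi=1$. Then $p\in\mathcal U$, and Jensen's inequality gives

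$$e^{\|p\|_2^2}\le\mathbb E[\xi e^{p^\top\tilde z}]\le e^{\|p\|_2^2/2}/\alpha.$$

Hence $\|p\|_2\le\rho$ and $p\in\mathcal Z$. The second formula for CVaR now yields Assumption 1.

In the Gaussian case, put $\alpha=e\bar\Phi(\rho)$. We may assume that $\alpha<1$. Let $H=-(\ln\bar\Phi)'(\rho)$. Log-concavity gives $\bar\Phi(r)\le\bar\Phi(\rho)e^{-H(r-\rho)}$ for all $r$. For a standard Gaussian scalar $g$ and $t=\rho-1/H$, it follows that

$$\mathbb E(g-t)_+=\int_t^\infty\bar\Phi(r)\,dr\le\alpha/H.$$

Thus $\operatorname{CVaR}_\alpha(g)\le\rho$, and Assumption 1 holds again. □

Taking $\mathcal U=[-1,1]^L$ covers the box-ellipsoidal sets used in [6, Sect. 5.2].

The Gaussian bound is nearly attained. The constraint $\max_{k\in[\nu]}z_k\le\rho$ is accepted on $[-\rho,\rho]^\nu$, and it is violated with probability $1-(1-\bar\Phi(\rho))^\nu$. When $\nu\bar\Phi(\rho)$ is small, this is within a factor of about $e$ of the bound.

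**Remark 1** For a centered constraint $\|Az\|\le\tau$ in *any* norm, with $\tau>0$ and $\mathcal Z\supseteq\rho\mathbb B$, the first bound of Corollary 1 holds with $2$ in place of $\nu$. Indeed, the inequality $r_+\le e^{\lambda r-1}/\lambda$ with $\lambda=\rho^2$ shows that (4) holds with $t_k=s_k(0)/\rho^2$ and $\alpha=e^{-\rho^2/2}$. We may then take $\eta=0$ and $u=(\tau/\rho^2,0)$. For $(\sigma,y)$ in the norm cone, $\|(\sigma,y)\|_u\le2\sigma\rho^2/\tau$. Hence the sum in (5) is at most $2$.

### 3.3 Case when only quantiles are controlled

Uncertainty sets are often calibrated by the weaker condition

$$\mathbb P(s(\tilde z)<0)\le\alpha\qquad\text{for all }s\in\mathcal S; \tag{6}$$

see [7]. Proposition 1 and a union bound then give violation probability at most $d(L+1)\alpha$. However, no bound of the form $\operatorname{poly}(\nu)\,\alpha$ holds.

**Proposition 2 (Quantiles Do Not Suffice)** *There is a constant $c\in(0,1)$ with the following property. For every $n$ divisible by four, some linear matrix inequality of order $n$ is accepted by $\Theta_1$ on a box and is violated with probability one, although (6) holds with $\alpha=c^n$.*

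*Proof* Frankl and Rödl [10] proved that, for some $c<1$ and all $n$ divisible by four, a subset of $\{-1,1\}^n$ without orthogonal pairs has at most $(2c)^n$ elements.

Index the coordinates of $z$ by $q\in\{-1,1\}^n$. Let $\mathcal Z$ be the unit box and $F(z)=\sum_qz_q\,qq^\top$. This is a certificate of the form (2) that uses only facets of $\mathcal Z$.

For $p\in\{-1,1\}^n$, define $z^p$ by $z^p_p=-1$, by $z^p_q=1$ if $q\perp p$, and by $z^p_q=0$ otherwise. Let $\tilde z=z^p$ for a uniformly random $p$. Since $p^\top F(z^p)p=-n^2$, the constraint always fails.

Every $s\in\mathcal S$ is a nonnegative combination of $1$, the functions $1-z_q$, and the functions $z_q$. Let $\xi_q$ be the coefficient of $z_q$ in such a combination. The other terms are nonnegative at $z^p$. Hence $s(z^p)<0$ implies $\xi_p>\xi_q$ for all $q\perp p$. The vectors $p$ with $s(z^p)<0$ therefore contain no orthogonal pair, and they have probability at most $c^n$. □

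## 4 Guarantees for lifted uncertainty sets

A *lifting* of $\mathcal Z$ is a closed convex set $\hat{\mathcal Z}\subseteq\mathbb R^{L'}$ with an affine map $\pi$ such that $\pi(\hat{\mathcal Z})=\mathcal Z$. Suppose that $x$ is RPT-feasible for the lifted set. Proposition 1, applied in the affine hull of $\hat{\mathcal Z}$, gives

$$F(\pi(\hat z))=\sum_{k=1}^Ns_k(\hat z)\,y_k,\qquad s_k\ge0\text{ on }\hat{\mathcal Z},\quad y_k\in\mathcal K, \tag{7}$$

with $N\le d(L'+1)$. If $\hat{\mathcal Z}$ is a polytope with $M$ facets, collecting terms gives $N\le M$.

The main example applies to sets $\mathcal Z$ that are invariant under sign changes of the coordinates [6, 8]:

$$\mathcal Z^+=\{(z^+,z^-)\ge0:\ z^++z^-\in\mathcal Z\},\qquad\pi(z^+,z^-)=z^+-z^-.$$

Theorem 1 does not yield a dimension-free bound here, because $z^+$ and $z^-$ are not centered.

**Theorem 2 (Guarantees under Lifting)** *Let $\mathcal K$ have a $\nu$-barrier, and let $\mathcal Z\supseteq\rho\mathbb B$. Suppose that $x$ is RPT-feasible for a lifting of $\mathcal Z$. Define*

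- *$\Delta=2.4\sqrt\nu$ if the lifting is $\mathcal Z^+$;*
- *$\Delta=8.4\sqrt{\nu\ln(N+1)}$ for an arbitrary lifting, with $N$ as in (7).*

*If $\tilde z$ is standard Gaussian and $\rho\ge\Delta$, then*

$$\mathbb P(F(\tilde z)\notin\mathcal K)\le e^{-(\rho-\Delta)^2/2}.$$

*If $\tilde z$ is sub-Gaussian, then this probability is at most $\varepsilon\in(0,1)$ whenever $\rho\ge C(\Delta+\sqrt{\ln(2/\varepsilon)})$. Here $C$ is an absolute constant.*

The proof has three steps.

- **Step 1.** The certificate bounds the variance of $F(\tilde z)$ in every local norm of the dual barrier.
- **Step 2.** The barrier converts these local bounds into a bound on the expected worst violation.
- **Step 3.** Concentration gives the tail bound.

Write $F(z)=a_0+\sum_\ell z_\ell a_\ell$, and let $\mathsf A$ be the matrix with columns $a_1,\dots,a_L$. For $w\in\operatorname{int}\mathcal K^*$, define

$$|y|_w=\big(y^\top\nabla^2B_*(w)^{-1}y\big)^{1/2}.$$

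By (B1) and (B3), $(w-v)^\top y\ge0$ whenever $y\in\mathcal K$ and $v^\top\nabla^2B_*(w)v\le1$. Maximizing $v^\top y$ gives

$$|y|_w\le w^\top y\qquad\text{for all }y\in\mathcal K. \tag{8}$$

### 4.1 Step 1: Local variance

**Lemma 1** *In the setting of Theorem 2, every $w\in\operatorname{int}\mathcal K^*$ satisfies*

$$\Big(\sum_\ell|a_\ell|_w^2\Big)^{1/2}\le\frac{\chi}{\rho}\,w^\top a_0,$$

*where $\chi=1$ for $\mathcal Z^+$, and $\chi=2\sqrt{\pi\ln(N+1)}$ for an arbitrary lifting.*

*Proof* a) For $\mathcal Z^+$, write $s_k=c_k-\beta_k^\top z^+-\gamma_k^\top z^-$. Comparing coefficients in (7) gives

$$a_0=\sum_kc_ky_k,\qquad a_\ell=-\sum_k\beta_{k\ell}\,y_k=\sum_k\gamma_{k\ell}\,y_k.$$

Let $r_{k\ell}=\max\{\beta_{k\ell},\gamma_{k\ell},0\}$. The set $\mathcal Z^+$ contains all nonnegative pairs with $\|z^++z^-\|_2\le\rho$. Since $s_k\ge0$ on these pairs, $\rho\|r_k\|_2\le c_k$.

Put $p_\ell=\sum_kr_{k\ell}\,y_k$. Then $p_\ell\pm a_\ell\in\mathcal K$, so (8) yields

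$$|a_\ell|_w\le\tfrac12|p_\ell+a_\ell|_w+\tfrac12|p_\ell-a_\ell|_w\le w^\top p_\ell.$$

By the triangle inequality in $\mathbb R^L$,

$$\Big(\sum_\ell(w^\top p_\ell)^2\Big)^{1/2}\le\sum_k(w^\top y_k)\|r_k\|_2\le\frac{w^\top a_0}{\rho}.$$

b) For an arbitrary lifting, discard the zero vectors $y_k$ and put $\hat y_k=y_k/(w^\top y_k)$. By (8), $|\hat y_k|_w\le1$.

Let $\|z\|_2\le\rho$. By (7), $F(z)$ is a nonnegative combination of the vectors $\hat y_k$, with total weight $w^\top F(z)$. This weight is at most $2w^\top a_0$, because $F(z)+F(-z)=2a_0$ and $F(-z)\in\mathcal K$.

Let $G$ be a centered Gaussian vector with covariance $\nabla^2B_*(w)^{-1}$. Maximizing $G^\top\mathsf Az=G^\top F(z)-G^\top a_0$ over $\rho\mathbb B$ gives

$$\rho\|\mathsf A^\top G\|_2\le2(w^\top a_0)\max\{0,G^\top\hat y_1,\dots,G^\top\hat y_N\}-G^\top a_0.$$

The maximum involves at most $N+1$ centered Gaussian variables, each of variance at most one. Therefore

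$$\rho\,\mathbb E\|\mathsf A^\top G\|_2\le2(w^\top a_0)\sqrt{2\ln(N+1)}.$$

Every centered Gaussian vector $X$ satisfies

$$\mathbb E\|X\|_2\ge\sqrt{2/\pi}\,\big(\mathbb E\|X\|_2^2\big)^{1/2}. \tag{9}$$

Indeed, in principal axes $X=(\sigma_ig_i)_i$, and Cauchy–Schwarz gives $\|\sigma\|_2\|X\|_2\ge\sum_i\sigma_i^2|g_i|$. Since $\mathbb E\|\mathsf A^\top G\|_2^2=\sum_\ell|a_\ell|_w^2$, the claim follows. □

### 4.2 Step 2: Expected worst violation

**Lemma 2 (Barrier Smoothing)** *Let $u\in\operatorname{int}\mathcal K$ and $\mathcal W=\{w\in\mathcal K^*:w^\top u=1\}$. Suppose that $\sum_\ell|a_\ell|_w^2\le v$ for all $w\in\mathcal W\cap\operatorname{int}\mathcal K^*$. Then a standard Gaussian vector $g$ satisfies*

$$\mathbb E\max_{w\in\mathcal W}w^\top\mathsf Ag\le\sqrt{8\nu v\ln2}.$$

*Proof* The set $\mathcal W$ is compact. Let $w_c$ minimize $B_*$ on $\mathcal W$. For $\mu>0$, define

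$$\varphi(y)=\max_{w\in\mathcal W}\big\{w^\top y-\mu\,(B_*(w)-B_*(w_c))\big\}.$$

Then $\varphi(0)=0$. The maximizer $w(y)$ is unique and lies in $\operatorname{int}\mathcal K^*$, and $\nabla\varphi(y)=w(y)$ is bounded. Put $Q=\nabla^2B_*(w(y))^{-1}$. Differentiating the optimality conditions gives

$$\nabla^2\varphi(y)=\frac1\mu\Big(Q-\frac{Quu^\top Q}{u^\top Qu}\Big)\preceq\frac Q\mu.$$

Hence the Laplacian of $\psi(z)=\varphi(\mathsf Az)$ lies between $0$ and $v/\mu$. By Gaussian integration by parts, the derivative of $t\mapsto\mathbb E\psi(\sqrt t\,g)$ is half the expected Laplacian. Therefore

$$\mathbb E\varphi(\mathsf Ag)\le\frac v{2\mu}.$$

For $w\in\mathcal W$, monotonicity and logarithmic homogeneity give

$$B_*\big(\tfrac12w+\tfrac12w_c\big)\le B_*\big(\tfrac12w_c\big)=B_*(w_c)+\nu\ln2.$$

Using these midpoints in the definition of $\varphi$, we obtain

$$\varphi(y)\ge\tfrac12\max_{w\in\mathcal W}w^\top y+\tfrac12w_c^\top y-\mu\nu\ln2.$$

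Set $y=\mathsf Ag$ and take expectations. The linear term has mean zero, so

$$\mathbb E\max_{w\in\mathcal W}w^\top\mathsf Ag\le\frac v\mu+2\mu\nu\ln2.$$

Minimizing over $\mu$ proves the lemma. □

### 4.3 Step 3: Concentration

*Proof of Theorem 2* Since $0\in\mathcal Z$, we have $a_0\in\mathcal K$. Let $u=a_0+\eta y^\circ$, and define $\mathcal W$ as in Lemma 2. Then $w^\top a_0\le1$ on $\mathcal W$. Moreover,

$$F(z)+\eta y^\circ\notin\mathcal K\quad\Longleftrightarrow\quad\lambda(z):=\max_{w\in\mathcal W}\big(-w^\top\mathsf Az\big)>1.$$

Because $F(\rho\mathbb B)\subseteq\mathcal K$, we have $\|\mathsf A^\top w\|_2\le1/\rho$ on $\mathcal W$. Thus $\lambda$ is $(1/\rho)$-Lipschitz. Lemmas 1 and 2, together with the symmetry of $g$, give

$$\rho\,\mathbb E\lambda(g)\le\chi\sqrt{8\nu\ln2}\le\Delta.$$

Gaussian concentration now yields $\mathbb P(\lambda(g)>1)\le e^{-(\rho-\Delta)^2/2}$.

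For sub-Gaussian $\tilde z$, we use Talagrand's comparison inequality [18, Sect. 8.6]. It states that, for a bounded set $T\subseteq\mathbb R^L$ and $t\ge0$,

$$\sup_{\theta\in T}\theta^\top\tilde z\le C\Big(\mathbb E\sup_{\theta\in T}\theta^\top g+t\sup_{\theta\in T}\|\theta\|_2\Big)$$

with probability at least $1-2e^{-t^2}$. For $T=-\mathsf A^\top\mathcal W$, the right-hand side is at most $C(\Delta+t)/\rho$. Take $t=\sqrt{\ln(2/\varepsilon)}$. In both cases, (3) completes the proof. □

### 4.4 Tightness

**Proposition 3 (Cost of Lifting)** *Let $J,n\ge1$, and split $z\in\mathbb R^{Jn}$ into blocks $z_1,\dots,z_J\in\mathbb R^n$. The constraint*

$$\sum_{j\in[J]}\|z_j\|_2\le2\rho\sqrt J \tag{10}$$

*has the following properties.*

a) *Its cone has a $2J$-barrier.*

b) *It is accepted by $\Theta_1$ for a lifting of a set $\mathcal Z$ with $\rho\mathbb B\subseteq\mathcal Z\subseteq2\rho\mathbb B$, with $N\le J5^n+1$. For $n=1$, it is accepted for the lifting $(\rho\mathbb B)^+$.*

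c) *A standard Gaussian vector violates it with probability at least $1/2$ whenever $2\rho+1\le\sqrt{2Jn/\pi}$.*

*Proof* a) The cone $\{(\tau,y):\sum_j\|y_j\|_2\le\tau\}$ has dual $\{(\sigma,w):\|w_j\|_2\le\sigma\ \forall j\}$. The function $-\sum_j\ln(\sigma^2-\|w_j\|_2^2)$ is a $2J$-barrier for the dual. Now apply (B3).

b) Let $\mathcal Q$ be a $1/2$-net of the unit sphere of $\mathbb R^n$ with $|\mathcal Q|\le5^n$. Then $\operatorname{conv}(2\mathcal Q)$ contains the unit ball. Define

$$\hat{\mathcal Z}=\Big\{\lambda\in\mathbb R_+^{J\times\mathcal Q}:\ \sum_j\Big(\sum_q\lambda_{jq}\Big)^2\le\rho^2\Big\},\qquad z_j=2\sum_q\lambda_{jq}\,q.$$

The image of $\hat{\mathcal Z}$ lies between $\rho\mathbb B$ and $2\rho\mathbb B$. For conjugate variables with $\|w_j\|_2\le1$, we have the identity

$$2\rho\sqrt J-\sum_jw_j^\top z_j=2\Big(\rho\sqrt J-\sum_{j,q}\lambda_{jq}\Big)+2\sum_{j,q}\lambda_{jq}\,(1-q^\top w_j).$$

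The first term involves only $\lambda$, and it is nonnegative on $\hat{\mathcal Z}$ by Cauchy–Schwarz. Each other term multiplies a linear constraint $\lambda_{jq}\ge0$ by a valid inequality in $w$. Hence $\Theta_1$ accepts (10). For $n=1$ and the lifting $(\rho\mathbb B)^+$, use instead

$$2\rho\sqrt J-w^\top(z^+-z^-)=\Big(2\rho\sqrt J-\sum_j(z_j^++z_j^-)\Big)+\sum_j\big[z_j^+(1-w_j)+z_j^-(1+w_j)\big].$$

c) Let $X=\sum_j\|g_j\|_2$. By (9), $\mathbb EX\ge J\sqrt{2n/\pi}$. By the Gaussian Poincaré inequality, $\operatorname{Var}X\le J$. Cantelli's inequality gives $\mathbb P(X>\mathbb EX-\sqrt J)\ge1/2$. Under the stated condition, $\mathbb EX-\sqrt J\ge2\rho\sqrt J$. □

With $n=1$ and $\nu=2J$, the order $\sqrt\nu$ in Theorem 2 is necessary. With $n$ of order $\ln(N/\nu)$, the order $\sqrt{\nu\ln N}$ is necessary for $N\ge\nu^2$. A single linear constraint shows that a term of order $\sqrt{\ln(1/\varepsilon)}$ is needed as well. These are worst-case statements over cones with a $\nu$-barrier, and individual cones may allow smaller radii.

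The loss is caused by the lifting itself. Constraint (10) is a centered norm constraint. By Remark 1, any such constraint that RPT accepts in the original parameter is violated with probability at most $2e^{-\rho^2/2}$.

## 5 Connection with previous approaches from the literature

### 5.1 Guarantees for perspectification

Bertsimas and Sim [8] give Gaussian guarantees for their approximation of robust conic constraints, with constants derived for individual cones. Two extensions to general $h$ appear in [6], both for the perspectification approach.

For shifted sets, [6, Proposition 5] gives the bound $e^{-\rho^2/2}+p_0$, where $p_0$ bounds the probability of leaving the nonnegative orthant. Corollary 1 applies to all of $\Theta_0,\Theta_1,\Theta_2$ and has no such term, at the price of the factor $\nu$.

For lifted sets, [6, Proposition 6] requires a radius of order $\sqrt{L\ln(1/\varepsilon)}$. Theorem 2 replaces this by order $\sqrt\nu+\sqrt{\ln(1/\varepsilon)}$ for sign-invariant sets, and covers the stronger levels too.

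The difference matters when radii are calibrated in advance. Consider $\|Az\|_2\le\tau$ with $A\in\mathbb R^{L\times L}$ and a fixed $\varepsilon\le1/2$. The exact counterpart needs a radius of order $\sqrt L$ to be reliable for every $A$, so it asks for $\tau$ of order $\sqrt L\|A\|_2$. The lifted approximation accepts $\tau\ge\rho\|A\|_F$ with a constant radius. It is then never worse by more than a constant factor, and it is better by order $\sqrt L$ when $A$ has rank one. For this cone the constant radius is already available from [8]. Theorem 2 provides the corresponding radius for any convex constraint.

### 5.2 Linear constraints and matrix inequalities

The correspondence between risk measures and uncertainty sets is developed in [4]. The guarantees in [5, 7] concern constraints that are linear or concave in $z$, and the recent work [20] concerns linear constraints. For $\mathcal K=\mathbb R^d_+$, Theorem 1 is the classical Bonferroni bound; see [9] for refinements based on CVaR.

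For the semidefinite cone, the bound in Corollary 1 has the form of the matrix Gaussian series inequality [17]. Safe approximations of chance-constrained matrix inequalities are developed in [3]. Those arguments use the algebra of matrices, whereas ours apply to every proper cone.

Several ingredients of the proofs have precedents:

- Proposition 1 is the duality between the minimal and maximal tensor products of cones [2].
- The sum defining $\kappa(\mathcal K)$ is a total sensitivity in the sense of [13]. It also appears, as a storage capacity related to Minkowski asymmetry, in [14].
- Smoothing a support function by a barrier is due to [1, 15], and smoothness is used to bound random sums in [12].
- Part b) of Lemma 1 uses the standard mean-width estimate for polytopes with few vertices.

### 5.3 Variants that are not covered

The Frobenius-norm product in [6, Example 2] does not follow from products of linear inequalities, and we make no claim about it.

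The variant in [6, Sect. 3.3] linearizes the quadratic constraint of an ellipsoid and adds a semidefinite constraint. It is exact by the S-lemma, so it accepts $\|z\|_2^2\le\rho^2$ on $\rho\mathbb B$. Hence it has no dimension-free guarantee.

## 6 Conclusion

Solutions certified by products of valid linear inequalities are more reliable than robust feasibility alone would suggest. In the original parameter, and for sets calibrated by CVaR, the violation probability is at most $\kappa(\mathcal K)\le\nu$ times the level for one linear constraint. The constant $\kappa(\mathcal K)$ is exact for every cone.

Lifting retains a guarantee, but the worst-case squared radius grows from order $\ln\nu$ to order $\nu$ for positive and negative parts, and to order $\nu\ln N$ in general. Lifted and unlifted approximations should therefore be compared at equal reliability, and Table 1 gives radii for doing so.
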